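# A Short Dual Proof of Strong Consistency for Model Selection in Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qian and Künsch based the strong consistency of penalized Huber regression criteria on two limit theorems for the robust fitting error. We prove both in their setting: i.i.d. observations, fixed dimension, and fixed weights and scale. Apart from a one-line Lipschitz estimate, both follow by substitution into a single deterministic inequality, which comes from the dual form of Huber's function. The estimator is never localized and no rate of convergence is proved for it. The $O(\log\log n)$ bound for correct models needs only a finite second moment of the weighted design, conditionally centered scores, and positive conditional probability of errors in the quadratic part of the loss. We also derive the consistency of the criteria, with the growth condition imposed on differences of penalties.

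*Key words and phrases:* model selection, robust regression, duality, strong consistency, law of the iterated logarithm, stochastic complexity.

## 1 Introduction

A penalized criterion finds the right regression model when its penalty separates two effects. Omitting a relevant variable raises the fitting error by an amount of order $n$, while adding an irrelevant one lowers it by at most $O(\log\log n)$. The role of the second order goes back to Hannan and Quinn (1979). Qian and Künsch (1996, Theorems 4.1 and 4.2) established both facts for weighted Huber regression. The journal version of their work is Qian and Künsch (1998); we follow the numbering of the report. Criteria based on M-estimation were also studied by Wu and Zen (1999).

The $\log\log n$ bound is the harder of the two, and it is usually reached through the estimator. Qian and Künsch assume that the estimator is consistent. They bound the linearization error of Huber's function case by case, prove an iterated logarithm law for the Huber location estimator, and carry it over to regression by analogy. For generalized linear models, Qian and Wu (2006) and Yang, Song and Zhang (2019) likewise obtain the rate of the estimator first.

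The shortest existing route known to us uses convexity, as in Hjort and Pollard (1993) or, for Huber's function, d'Orsi, Novikov and Steurer (2021). On that route one bounds the curvature of the objective uniformly on a ball, truncating the design if it is unbounded. A convexity argument then confines the minimizer to the ball, after which the local bound can be applied to it.

The proof below has neither the curvature estimate nor the confinement step. We bound the objective from below by an affine function on the whole parameter space, with a slope that we can adjust. A zero slope gives the $\log\log n$ bound. A slope pointing toward a wrong model gives the bound of order $n$.

The ingredients are not new. The dual of Huber regression, a quadratic program with box constraints, is given by Pınar (1997). Bounding suboptimality by a dual feasible point is standard in optimization; see Aubin-Frankowski and De Castro (2026) for a recent account. Constructing such a point by solving a linear system is familiar from sparse recovery (Fuchs, 2004; Candès and Tao, 2005). Our contribution is the particular dual point of Lemma A.1 and its use for these limit theorems.

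The framework is as follows. Let $(x_i^t,y_i)$, $i=1,2,\dots$, be i.i.d., with $x_i\in\mathcal R^p$ and

$$y_i=x_i^t\beta+r_i. \tag{1.1}$$

The error $r_i$ may depend on $x_i$. Fix a weight function $w(x)\in(0,1]$, a scale $\sigma>0$ and a constant $0<c<\infty$. Huber's function $\rho_c(h)$ equals $h^2/2$ for $|h|\le c$ and $c|h|-c^2/2$ otherwise. Its derivative is $\psi_c(h)=\max\{-c,\min(h,c)\}$. Put

$$z_i=\frac{w(x_i)x_i}{\sigma},\qquad e_i=\frac{w(x_i)r_i}{\sigma},$$

and define the robust fitting error of $b\in\mathcal R^p$ by

$$L_n(b)=\sum_{i=1}^n\rho_c\Big\{\frac{w(x_i)}{\sigma}(y_i-x_i^tb)\Big\}=\sum_{i=1}^n\rho_c\{e_i-z_i^t(b-\beta)\}. \tag{1.2}$$

A model is a non-empty set $\alpha\subset\{1,\dots,p\}$, of size $p_\alpha$. Let $B_\alpha$ be the space of vectors in $\mathcal R^p$ that vanish outside $\alpha$. The model is *correct* if $\beta\in B_\alpha$ and *wrong* otherwise.

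Let $\hat\beta_\alpha$ be any minimizer of $L_n$ on $B_\alpha$. One exists because $L_n$ is a continuous function of the fitted values and tends to infinity with them. Let $T_\alpha\in B_\alpha$ be the population M-functional, written $T(\alpha,F_\beta)$ by Qian and Künsch. We use only that it is a fixed vector in $B_\alpha$. Given a penalty $C(n,\alpha)$, the selected model is

$$\hat\alpha=\arg\min_\alpha\{L_n(\hat\beta_\alpha)+C(n,\alpha)\}. \tag{1.3}$$

Section 2 recalls the penalties of interest, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 The Penalty Term

The robust versions of AIC due to Ronchetti (1985) and Hampel (1983), called RAIC and HAIC, take $C(n,\alpha)$ to be a constant multiple of $p_\alpha$. The robust BIC of Machado (1993), called RBIC, takes $C(n,\alpha)=\frac12p_\alpha\log n$. The stochastic complexity criterion SC of Qian and Künsch (1996, equation (2.12)) takes

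$$C(n,\alpha)=\kappa p_\alpha+\frac12\log\det\Big(\sum_{i=1}^nw(x_i)^2x_{\alpha i}x_{\alpha i}^t\Big)+\sum_{j\in\alpha}\log\frac{|\hat\beta_{\alpha j}|+n^{-1/4}}{\sigma}. \tag{2.1}$$

Here $\kappa$ depends only on $c$, and $x_{\alpha i}$ is the sub-vector of $x_i$ indexed by $\alpha$.

## 3 Asymptotic Properties

The setting of Section 1 is assumed throughout. Conditions (A.1) to (A.5) carry the same labels as in Qian and Künsch (1996).

**Theorem 3.1** *Consider the following conditions:*

*(A.1).* $E\|z_1\|<\infty$.

*(A.2).* $\|\hat\beta_\alpha-T_\alpha\|\to0$ *a.s. for every model* $\alpha$.

*(A.3).* $E\{\psi_c(e_1)\mid x_1\}=0$ *a.s.*

*(A.4).* $P(|r_1|\le\sigma\nu_0\mid x_1)>0$ *a.s. for some* $\nu_0\in(0,c)$.

*(A.5).* $P(x_1^tu=0)<1$ *for every* $u\ne0$.

*Under (A.1) and (A.2), every model satisfies*

$$0\le L_n(T_\alpha)-L_n(\hat\beta_\alpha)=o(n)\quad a.s. \tag{3.1}$$

*Under (A.1) and (A.3) to (A.5), for every $\eta>0$,*

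$$\liminf_{n\to\infty}\ \inf_{\|b-\beta\|\ge\eta}\frac{L_n(b)-L_n(\beta)}{n}>0\quad a.s. \tag{3.2}$$

*In particular, under the latter conditions every wrong model satisfies*

$$\liminf_{n\to\infty}\frac{L_n(T_\alpha)-L_n(\beta)}{n}\ \ge\ \liminf_{n\to\infty}\frac{L_n(\hat\beta_\alpha)-L_n(\beta)}{n}>0\quad a.s. \tag{3.3}$$

**Theorem 3.2** *Assume (A.3), (A.4) and*

*(A.6′).* $E\|z_1\|^2<\infty$.

*Then every correct model satisfies*

$$0\le L_n(\beta)-L_n(\hat\beta_\alpha)=O(\log\log n)\quad a.s. \tag{3.4}$$

These statements contain Theorems 4.1 and 4.2 of Qian and Künsch. Their Theorem 4.2 assumes $\sup_xw(x)\|x\|<\infty$ in place of (A.6′). It also assumes (A.2) and that the conditional law of $y_1$ has no atoms, neither of which is needed here. Like their theorem, Theorem 3.2 does not assume (A.5).

**Corollary 3.1** *Assume (A.1), (A.3) to (A.5), and $C(n,\alpha)=o(n)$ a.s. for every $\alpha$. Then, almost surely, $\hat\alpha$ is correct for all large $n$. Under these conditions on the data, RAIC, HAIC, RBIC and SC meet the condition on the penalty.*

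For the next result let $\beta\ne0$, so that $\alpha_0=\{j:\beta_j\ne0\}$ is the smallest correct model. (If $\beta=0$, the smallest correct model is unique only in the trivial case $p=1$.)

**Corollary 3.2** *In addition to the conditions of Corollary 3.1, assume (A.6′) and*

$$\frac{C(n,\alpha)-C(n,\alpha_0)}{\log\log n}\to\infty\quad a.s.\ \text{for every correct }\alpha\ne\alpha_0. \tag{3.5}$$

*Then, almost surely, $\hat\alpha=\alpha_0$ for all large $n$. Under these conditions on the data, RBIC and SC satisfy (3.5).*

Condition (3.5) differs from the wording of Corollary 4.2 of Qian and Künsch, which asks that $C(n,\alpha)$ increase with $p_\alpha$ and that $C(n,\alpha)/\log\log n\to\infty$. For penalties $f(p_\alpha)c_n$ with $f$ positive and strictly increasing, their condition implies (3.5). For general penalties it is not sufficient, since $\log n+p_\alpha$ satisfies it and selects the same model as $p_\alpha$.

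For an explicit example, take this penalty with $w=\sigma=1$, $c=2$, $\beta=(1,0)^t$ and $x_i=(1,\xi_i)^t$. Let $\xi_i$ be a fair sign, and let $r_i$ be uniform on $[-1,1]$ and independent of $\xi_i$. In both correct models the least squares residuals eventually lie in $(-c,c)$, so the Huber fit is the least squares fit. The difference between the two fitting errors therefore converges in law to $\chi_1^2/6$. The larger model is preferred to $\alpha_0$ with limiting probability $P(\chi_1^2>6)>0$.

## 4 Conclusion

The two orders of magnitude behind strong consistency are two instances of one lower bound on the Huber objective. The only limit theorems needed to prove them concern sums of i.i.d. terms evaluated at the true parameter. The argument uses the exact quadratic form of $\rho_c$ near zero, and we make no claim for other losses, or for weights and scale estimated from the data.

## Appendix: Proofs

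We use the strong law of large numbers and the following consequence of the theorem of Hartman and Wintner (1941): if $U_i$ are i.i.d. real variables with mean zero and finite variance, then $\sum_{i\le n}U_i=O(\sqrt{n\log\log n})$ a.s.

Write $h_+=\max(h,0)$ and define

$$g_i=\frac{(c-|e_i|)_+}{1+\|z_i\|},\qquad s_n=\frac1n\sum_{i=1}^n\psi_c(e_i)z_i,\qquad V_n=\frac1n\sum_{i=1}^ng_iz_iz_i^t.$$

The idea is to shift each score $\psi_c(e_i)$ within the room $(c-|e_i|)_+$ that separates it from $\pm c$. The shifts change the slope of the lower bound to first order, but its height only to second order.

**Lemma A.1** *For every sample and all $u,v\in\mathcal R^p$ with $\|v\|\le1$,*

$$\frac{L_n(\beta+u)-L_n(\beta)}{n}\ \ge\ u^t(V_nv-s_n)-\frac{c^2}{2}\|v\|^2. \tag{a.1}$$

**Proof:** Maximizing a parabola over an interval gives

$$\rho_c(h)=\max_{|a|\le c}\,(ah-a^2/2),$$

with the maximum at $a=\psi_c(h)$. Put $k_i=g_iz_i^tv$ and $a_i=\psi_c(e_i)-k_i$. Then $|k_i|\le(c-|e_i|)_+\|v\|$, so either $k_i=0$, or $\psi_c(e_i)=e_i$ and $|e_i|+|k_i|\le c$. In both cases $|a_i|\le c$ and $a_ie_i-a_i^2/2=\rho_c(e_i)-k_i^2/2$. Hence

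$$\rho_c(e_i-z_i^tu)\ \ge\ a_i(e_i-z_i^tu)-\frac{a_i^2}{2}\ =\ \rho_c(e_i)-a_iz_i^tu-\frac{k_i^2}{2}.$$

Now average over $i$, using $n^{-1}\sum_i a_iz_i=s_n-V_nv$ and $|k_i|\le c\|v\|$. $\square$

Assume (A.1), (A.3) and (A.4), and note that (A.6′) implies (A.1). The summands of $s_n$ and $V_n$ have norm at most $c\|z_i\|$, and those of $s_n$ have mean zero by (A.3). By the strong law,

$$s_n\to0,\qquad V_n\to V=E(g_1z_1z_1^t)\quad\text{a.s.}$$

Since $w\le1$, condition (A.4) gives $E(g_1\mid x_1)>0$ a.s. As $u^tVu=E\{E(g_1\mid x_1)(z_1^tu)^2\}$, it follows that

$$u^tVu=0\quad\text{implies}\quad z_1^tu=0\ \text{ a.s.} \tag{a.2}$$

**Proof of Theorem 3.1:** Since $|\psi_c|\le c$, conditions (A.1) and (A.2) give

$$0\le L_n(T_\alpha)-L_n(\hat\beta_\alpha)\le c\|T_\alpha-\hat\beta_\alpha\|\sum_{i=1}^n\|z_i\|=o(n)\quad\text{a.s.},$$

which is (3.1).

By (a.2) and (A.5), $V$ is positive definite. So there is a $\lambda>0$ such that, almost surely, all eigenvalues of $V_n$ eventually exceed $2\lambda$. Fix $\tau\in(0,1]$ and take $v=\tau u/\|u\|$ in (a.1). Eventually $\|s_n\|\le\lambda\tau$ as well, and then

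$$\frac{L_n(\beta+u)-L_n(\beta)}{n}\ \ge\ \lambda\tau\|u\|-\frac{c^2\tau^2}{2}\quad\text{for all }u, \tag{a.3}$$

the case $u=0$ being trivial. With $\tau=\min(1,\lambda\eta/c^2)$, the right side is at least $\lambda\tau\eta/2$ whenever $\|u\|\ge\eta$. This proves (3.2).

If $\alpha$ is wrong, every point of $B_\alpha$ is at distance at least $\max_{j\notin\alpha}|\beta_j|>0$ from $\beta$. This gives (3.3). $\square$

**Proof of Theorem 3.2:** Let $H$ be the range of $V$. By (a.2), applied to a basis of the kernel of $V$, all $z_i$ lie in $H$ a.s. Thus $s_n\in H$ and $V_n$ maps $H$ into itself. On $H$ the limit $V$ is invertible, so for large $n$ the equation $V_nv_n=s_n$ has a solution with $\|v_n\|=O(\|s_n\|)$. In particular $\|v_n\|\le1$ eventually.

With $v=v_n$, the right side of (a.1) does not depend on $u$. Therefore

$$L_n(\beta)-\inf_{b\in\mathcal R^p}L_n(b)\ \le\ \frac{c^2}{2}\,n\|v_n\|^2=O(n\|s_n\|^2)=O(\log\log n)\quad\text{a.s.}$$

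The last step is the Hartman–Wintner theorem for the coordinates of $\psi_c(e_i)z_i$, which have mean zero by (A.3) and finite variance by (A.6′). For a correct model, $\inf_bL_n(b)\le L_n(\hat\beta_\alpha)\le L_n(\beta)$, and (3.4) follows. $\square$

**Proof of Corollaries 3.1 and 3.2:** All statements hold almost surely, and there are finitely many models. The full model has fitting error at most $L_n(\beta)$. By (3.3), a penalty of order $o(n)$ therefore eventually excludes every wrong model. By (3.4), the fitting errors of two correct models differ by $O(\log\log n)$, so (3.5) eventually excludes every correct $\alpha\ne\alpha_0$.

The claims about RAIC, HAIC and RBIC are immediate. For SC, let $G_{n\alpha}$ be the principal submatrix of $n^{-1}\sum_i z_iz_i^t$ indexed by $\alpha$. Then (2.1) reads

$$C(n,\alpha)=\frac{p_\alpha}{2}\log n+\frac12\log\det G_{n\alpha}+\sum_{j\in\alpha}\log(|\hat\beta_{\alpha j}|+n^{-1/4})+O(1).$$

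Since $g_i\le c$, the eigenvalues of $G_{n\alpha}$ are eventually at least $2\lambda/c$. They are at most $n^{-1}\sum_i\|z_i\|^2$, which is $O(1)$ under (A.6′) and is at most $n^{-1}(\sum_i\|z_i\|)^2=O(n)$ under (A.1).

Every $\hat\beta_\alpha$ is bounded. Indeed $0\in B_\alpha$, so (a.3) with $\tau=1$ gives, for large $n$,

$$\lambda\|\hat\beta_\alpha-\beta\|-\frac{c^2}{2}\ \le\ \frac{L_n(0)-L_n(\beta)}{n}\ \le\ \frac{c\|\beta\|}{n}\sum_{i=1}^n\|z_i\|=O(1).$$

Hence $C(n,\alpha)=O(\log n)$, as Corollary 3.1 requires.

Finally, assume (A.6′) and let $\alpha$ be correct. Then $\log\det G_{n\alpha}=O(1)$. Also $\hat\beta_\alpha\to\beta$, by (3.2) and $L_n(\hat\beta_\alpha)\le L_n(\beta)$. The terms $\log(|\hat\beta_{\alpha j}|+n^{-1/4})$ with $j\in\alpha_0$ are thus bounded, and each of the others is at least $-\frac14\log n$. Consequently

$$C(n,\alpha)-C(n,\alpha_0)\ \ge\ \frac{p_\alpha-p_{\alpha_0}}{4}\log n-O(1),$$

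which gives (3.5). $\square$
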